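\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{Joint Dynamic Principal Projection and the Minimax Regret of Online Label Space Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online label space dimension reduction, where a learner must fix an $M$-dimensional encoding of $K$ labels before each $d$-dimensional instance arrives. The known guarantee for dynamic principal projection (DPP) has three limitations: it needs the encoders to converge, it assumes bounded residuals, and its reference encoder ignores the features. We remove all three and determine the optimal regret. Against the best pair of encoder and linear regressor of Frobenius norm at most $h$, the minimax regret over $T$ iterations is, up to absolute constants,
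\[
\min\Bigl\{T,\ d\log\Bigl(1+\frac{h\sqrt T}{d}\Bigr)+\min\{h,\sqrt M\}\sqrt{T\Bigl(1-\frac{M}{\min\{d,K\}}\Bigr)_+}\Bigr\}
\]
for all $d\ge2$, $K$, $M$, $T$ and $h$. The upper bounds come from explicit algorithms. The lower bounds show that the problem can be harder than online principal component analysis by an unbounded factor.
\end{abstract}

\section{Introduction}

In multi-label classification (MLC), an instance may carry any subset of $K$ labels. Label space dimension reduction (LSDR) exploits the correlation between labels by learning to predict a short code of the label vector. Principal label space transformation (PLST)~\cite{plst} obtains the code from principal component analysis (PCA) of the labels. Its conditional version CPLST~\cite{cplst} optimizes the encoder and the regressor jointly, as in reduced-rank regression~\cite{izenman}.

When the examples form a stream, both parts must be learned online. Chu, Huang and Lin~\cite{dpp} formulated this problem and proposed dynamic principal projection (DPP), which couples online PCA with online ridge regression. Their main theorem bounds the regret of DPP relative to PLST. The bound is sublinear if the online encoders converge to the offline one and the ridge residuals stay bounded. They left joint optimization in the manner of CPLST as an open direction.

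The goal of this work is to find the best regret attainable against the joint optimum, without such assumptions. Section~\ref{sec:prelim} formalizes the problem, states the answer as Theorem~\ref{thm:main}, and reviews related work. In Section~\ref{sec:jdpp} we derive joint dynamic principal projection (JDPP), which is optimal for long streams when the norm budget of the reference is at least $\sqrt M$. Section~\ref{sec:small} treats the remaining cases. In Section~\ref{sec:lower} we show that both terms of the rate are necessary, and we conclude in Section~\ref{sec:conclusion}. All proofs are in Appendix~\ref{app}.

\section{Preliminaries and Related Work}\label{sec:prelim}

We use the online LSDR framework of~\cite{dpp}. The stream $(x_t,y_t)\in\R^d\times\R^K$, $t=1,\dots,T$, is arbitrary subject to $\|x_t\|\le1$ and $\|y_t\|\le1$. Before iteration $t$, the learner chooses, possibly at random, an encoder $P_t\in\R^{M\times K}$ with orthonormal rows and a regressor $r_t\colon\R^d\to\R^M$. It then receives the example and incurs the error $\ell^{(t)}(r_t,P_t)$, where
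\[
\ell^{(t)}(r,P)=\|r(x_t)-Py_t\|^2+\|(I-P^\top P)y_t\|^2=\|P^\top r(x_t)-y_t\|^2 .
\]
For label vectors scaled to $\{\pm1/\sqrt K\}^K$, this error upper-bounds the Hamming loss of $\sign(P^\top r(x_t))$.

A pair with a linear regressor $r(x)=W^\top x$ predicts $H^\top x$, where $H=WP$. These products are exactly the $d\times K$ matrices of rank at most $M$, and $\|H\|_F=\|W\|_F$. Let $\cH$ be the set of those with $\|H\|_F\le h$. The regret and the minimax regret are
\[
\cR(H)=\sum_{t=1}^T\E\,\ell^{(t)}(r_t,P_t)-\sum_{t=1}^T\|H^\top x_t-y_t\|^2,
\qquad
\cV=\inf_{\text{learner}}\ \sup_{\text{stream}}\ \sup_{H\in\cH}\cR(H).
\]

The guarantee for DPP concerns one particular reference. Let $P^*$ be the PLST encoder of the whole stream, $H^*$ the least-squares solution, and $\Delta_t=\|\E P_t^\top P_t-P^{*\top}P^*\|_2$. If the squared residuals of online ridge regression are at most $\epsilon$, Theorem~3 of~\cite{dpp} states that
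\begin{equation}\label{eq:old}
\cR(H^*P^{*\top}P^*)\le(1+\epsilon)\sum_{t=1}^T\Delta_t+\frac M2\|H^*\|_F^2+2\epsilon Md\log\Bigl(1+\frac Td\Bigr).
\end{equation}
Two examples with $M=1$ show the limits of this statement. First, let the initial $T/3$ labels be the basis vector $e_1$, and let the others be all $e_1$ or all $e_2$. The two PLST projectors are at distance one, so every learner has $\sum_t\Delta_t\ge T/6$ on one of the two streams. Second, take $2T/3$ copies of the example $(0,e_1)$ and $T/3$ copies of $(e_1,e_2)$. The total error of PLST is then $T$, while that of the best pair is $2T/3$. Thus both the bound and the excess error of its reference can be linear in $T$.

Our main result replaces \eqref{eq:old} by a matching pair of bounds. Put $n=\min\{d,K\}$, $m=\max\{n-M,0\}$, and
\[
\cL=d\log\Bigl(1+\frac{h\sqrt T}{d}\Bigr),\qquad \cD=\min\{h,\sqrt M\}\sqrt{\frac{Tm}{n}} .
\]

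\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $d\ge2$, $1\le M\le K$, $T\ge1$ and $h>0$,
\[
c\min\{T,\cL+\cD\}\le\cV\le C\min\{T,\cL+\cD\}.
\]
\end{theorem}

The term $\cL$ is the cost of online linear regression. Its upper bound, and lower bounds of order $d\log T$, are classical~\cite{vovk,aw,gaillard}. Chen, Qian, Rakhlin and Zhivotovskiy~\cite{cqrz} showed that scale-free sublinear regret is possible for $d=1$ and impossible for $d\ge2$, which is why we exclude $d=1$. These works, like those on learning linear operators online~\cite{raman}, do not confine the predictions to a subspace chosen in advance. If $P_t$ could depend on $x_t$, then one code dimension would express any prediction, and the rate would be $\min\{T,\cL\}$. The new content of Theorem~\ref{thm:main} is that fixing the encoder beforehand adds a cost of order $\cD$.

Online PCA is the other closely related problem. Warmuth and Kuzmin~\cite{wk} proposed to maintain the mean of a random projector, and DPP uses the gradient update of~\cite{msg} for this purpose. Nie, Kot{\l}owski and Warmuth~\cite{nie} proved that, for large $T$, the minimax regret of online PCA has order
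\begin{equation}\label{eq:pca}
(K-M)\sqrt{\frac TK\log\frac K{K-M}} .
\end{equation}
Recent work reduces the memory needed for nearly optimal regret~\cite{buzaglo}. In online PCA the vector to be compressed is observed, whereas here it must be predicted. Other online label compression methods have also been proposed~\cite{ahmadi}, but we know of no earlier minimax analysis of the joint problem.

\section{Joint Dynamic Principal Projection}\label{sec:jdpp}

In this section we first reduce the choice of $(r_t,P_t)$ to the choice of a matrix and a vector. We then introduce a matrix that summarizes the joint optimum, and use it to build the encoder and the regressor. Table~\ref{tbl} collects the notation. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and scalar functions act on symmetric matrices through their eigenvalues.

\begin{table}[t]
\centering
\caption{Frequently used notation}\label{tbl}
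\begin{tabular}{ll}
notation & meaning\\ \hline\hline
$d$, $K$, $M$ & dimensions of the features, the labels and the code\\
$n$, $m$ & $\min\{d,K\}$ and $\max\{n-M,0\}$\\
$\cG_t$, $\cG(H)$ & expected gain in iteration $t$; total gain of the reference $H$\\
$H_t$, $\xi_t$, $\beta_t$ & ridge solution, its residual, and the leverage of $x_t$\\
$S_t$ & label scatter explained by the features\\
$U_t$, $\mu_t$ & mean of the sampled projector; the vector it is applied to
\end{tabular}
\end{table}

\subsection{Sampling and Decoding}

It is convenient to measure gains over the zero prediction:
\[
\cG_t=\|y_t\|^2-\E\,\ell^{(t)}(r_t,P_t),\qquad
\cG(H)=\sum_{t=1}^T\bigl(2y_t^\top H^\top x_t-\|H^\top x_t\|^2\bigr).
\]
Then $\cR(H)=\cG(H)-\sum_t\cG_t$.

\begin{lemma}\label{lem:decode}
Let $U_t$ be determined by the first $t-1$ examples, with $0\preceq U_t\preceq I$ and $\tr U_t\le M$. Let $v_t\in\R^K$ be determined by those examples and $x_t$. Let $\mu_t$ be the maximizer of least norm of $2\mu^\top v_t-\mu^\top U_t\mu$ over $\|\mu\|\le1$. Then the learner can draw $(r_t,P_t)$ so that, for every $(x_t,y_t)$,
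\[
\cG_t\ge2(y_t-\mu_t)^\top v_t+\mu_t^\top U_t\mu_t .
\]
\end{lemma}

The encoder is sampled from its mean, as in~\cite{wk,dpp}. The choice of $\mu_t$ protects against all labels at once, in the spirit of defensive forecasting~\cite{defensive}. It keeps the prediction bounded even when $v_t$ is large.

\subsection{Tracking the Joint Optimum}

For $\lambda>0$ define
\[
A_t=\lambda I+\sum_{i<t}x_ix_i^\top,\quad B_t=\sum_{i<t}x_iy_i^\top,\quad H_t=A_t^{-1}B_t,\quad S_t=B_t^\top A_t^{-1}B_t,
\]
and let $\xi_t=H_t^\top x_t-y_t$. The matrix $S_t$ is positive semidefinite and has rank at most $n$. Once $x_t$ is known, and before $y_t$ is, we can also compute
\[
\beta_t=x_t^\top A_{t+1}^{-1}x_t\in[0,1),\qquad p_t=B_t^\top A_{t+1}^{-1}x_t,\qquad S_t^-=B_t^\top A_{t+1}^{-1}B_t .
\]
Here $p_t$ is the Vovk--Azoury--Warmuth prediction~\cite{vovk,aw}. The next lemma gathers standard facts about ridge and reduced-rank regression in the form we need.

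\begin{lemma}\label{lem:ridge}
The following hold for every stream.
\begin{enumerate}
\item[(a)] $S_t=S_t^-+p_tp_t^\top/(1-\beta_t)$ and $S_t^-\succeq(1-\beta_t)S_t$.
\item[(b)] $S_{t+1}=S_t^-+p_ty_t^\top+y_tp_t^\top+\beta_ty_ty_t^\top=S_t+y_ty_t^\top-(1-\beta_t)\xi_t\xi_t^\top$.
\item[(c)] $\sum_t(1-\beta_t)\|\xi_t\|^2\le T$, $\ \sum_t\|p_t\|^2\le4T$, and $\sum_t\beta_t\le d\log(1+\frac T{\lambda d})$.
\item[(d)] Let $H$ have rank at most $M$. Let $s_i$ be the eigenvalues of $S_{T+1}$ and $\sigma_i$ the singular values of $A_{T+1}^{1/2}H$, both in decreasing order and padded with zeros. Then
\[
\cG(H)\le\lambda\|H\|_F^2+\sum_{i\le M}s_i-\sum_{i\le M}(\sqrt{s_i}-\sigma_i)^2 .
\]
\end{enumerate}
\end{lemma}

By part (d), it suffices to earn nearly the sum of the top $M$ eigenvalues of $S_{T+1}$.

\subsection{Online Encoder and Regressor}

We smooth that sum by quadratic regularization, a standard way to obtain a potential~\cite{abernethy}. Suppose $M<n$. For a learning rate $\eta>0$ and a floor $u_0\in[0,M/n)$, let
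\[
g(z)=\max_{u_0\le u\le1}\Bigl\{uz-\frac{(u-M/n)^2}{2\eta}\Bigr\},\qquad
\Phi(S)=\min_{\theta\in\R}\Bigl\{M\theta+\sum_{i=1}^n g\bigl(s_i(S)-\theta\bigr)\Bigr\},
\]
where $s_i(S)$ is the $i$-th largest eigenvalue. The derivative $g'(z)$ is $M/n+\eta z$ clipped to $[u_0,1]$. The minimum is attained because $nu_0<M<n$. Only $n$ eigenvalues enter $\Phi$, which is what makes the regret depend on $n-M$ instead of $K-M$.

Let $\theta_t$ be a minimizer for $S_t$. Let $E_t$ be the span of $n$ leading eigenvectors of $S_t$, with orthogonal projector $\Pi_{E_t}$. JDPP takes $u_0=0$ and applies Lemma~\ref{lem:decode} to
\begin{equation}\label{eq:jdpp}
U_t=g'(S_t-\theta_tI)\,\Pi_{E_t},\qquad v_t=g'(S_t^--\theta_tI)\,p_t .
\end{equation}
Optimality of $\theta_t$ gives $\tr U_t=M$. When $M\ge n$, we use \eqref{eq:jdpp} with $g(z)=z$ and $\theta_t=\eta=0$, and we set $\Phi=\tr$.

\begin{theorem}\label{thm:jdpp}
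Let $\lambda>0$. The following bounds hold for every $H$ of rank at most $M$.
\begin{enumerate}
\item On every stream, JDPP with $\eta=\sqrt{Mm/(17nT)}$ satisfies
\[
\cR(H)\le\sqrt{\frac{17\,TMm}{n}}+\lambda\|H\|_F^2+d\log\Bigl(1+\frac T{\lambda d}\Bigr).
\]
\item Suppose $\|\xi_t\|^2\le\epsilon$ for all $t$. The encoder of JDPP with $\eta=\sqrt{Mm/((1+\epsilon)nT)}$, combined with the linear regressor $r_t(x)=P_tH_t^\top x$, satisfies
\[
\cR(H)\le\sqrt{\frac{(1+\epsilon)TMm}{n}}+\lambda\|H\|_F^2+\epsilon d\log\Bigl(1+\frac T{\lambda d}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part 2 keeps the regressor and the assumptions of \eqref{eq:old}, so the two can be compared directly. With $\lambda=1/2$, it divides the last two terms of \eqref{eq:old} by $M$. It also replaces the possibly linear first term by at most $\sqrt{(1+\epsilon)MT}$, and it holds against every pair. Part 1 removes the residual assumption as well.

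An iteration of JDPP needs two $K\times K$ eigendecompositions, one-dimensional searches for $\theta_t$ and for the Lagrange multiplier of $\mu_t$, and $O(d^2+K^2)$ further operations. This is more than DPP needs, but it does not grow with $t$.

\section{Generalization to Small Norm Budgets}\label{sec:small}

When $h<\sqrt M$, the factor $\sqrt M$ in Theorem~\ref{thm:jdpp} can be lowered to $h$. We use two techniques, according to whether the code is narrow or wide.

\subsection{Splitting the Reference}

A reference in $\cH$ has at most $h^2$ singular values above one. For that part of the reference we learn a projector, whose rank is at most $h^2$. For the remaining part we learn the quadratic term of the error directly, and its projector needs no regularization. Let $\mathcal K$ be the set of tuples $(J,V,J',\Sigma)$, with $J,J'\in\R^{d\times K}$, for which some $V'$ satisfies
\begin{equation}\label{eq:K}
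V\succeq0,\qquad\begin{pmatrix}\Sigma&J'\\J'^\top&V'\end{pmatrix}\succeq0,\qquad V+V'\preceq I,\qquad\tr(V+V')\le M .
\end{equation}
The block constraint is the matrix perspective relaxation from low-rank optimization~\cite{perspective}. Starting from the zero tuple, the learner applies Lemma~\ref{lem:decode} to $U_t=V+V'$ and $v_t=(J+J')^\top x_t$. It then takes a projected gradient ascent step~\cite{zinkevich} of size $h/\sqrt{11T}$ over $\mathcal K$, on the linear function
\[
\phi_t(J,V,J',\Sigma)=2(y_t-\mu_t)^\top J^\top x_t+\mu_t^\top V\mu_t+2y_t^\top J'^\top x_t-x_t^\top\Sigma x_t ,
\]
in which $\mu_t$ is held fixed. The projection is a semidefinite program.

\begin{theorem}\label{thm:split}
On every stream, this learner has $\cR(H)\le7h\sqrt T$ for all $H\in\cH$.
\end{theorem}

\subsection{Shrinking and Restarting}

For $M>n/2$ we also need the factor $\sqrt{m/n}$. We obtain it by shrinking the predictions of JDPP slightly, which creates a surplus that pays for the movement of the encoder. Let
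\begin{gather*}
\lambda=\frac d{h^2},\qquad\Lambda=d+2d\log\Bigl(1+\frac{h^2T}{d^2}\Bigr),\qquad\tau=\frac{32h^2T}{M^2}+\frac{10^7\Lambda}{m},\\
\delta=\sqrt{\frac{17m}{M\tau}},\qquad\eta=\frac\delta{170},\qquad u_0=2\delta,\qquad k(s)=\frac\tau{\tau+s}.
\end{gather*}
The constants are not optimized. Shrunken JDPP applies Lemma~\ref{lem:decode} to $U_t$ from \eqref{eq:jdpp} and
\begin{equation}\label{eq:shrunk}
v_t=\bigl[g'(S_t^--\theta_tI)-\delta\,k(S_t^-)\bigr]p_t .
\end{equation}
Whenever an update makes $s_{\lceil M/2\rceil}(S_{t+1})>\tau$, it discards all past examples and starts again. No member of $\cH$ can account for so many large eigenvalues, and we will see that an epoch ending in this way has nonpositive regret.

\begin{theorem}\label{thm:shrink}
Suppose $n/2<M<n$ and $h\sqrt T\ge d$. On every stream, shrunken JDPP has $\cR(H)\le C\bigl(h\sqrt{Tm/n}+\cL\bigr)$ for all $H\in\cH$, where $C$ is an absolute constant.
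\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section apply to all randomized learners with arbitrary regressors. Their proofs use only labels of the form $\pm e_i$, and the problem is invariant under orthogonal maps of the label space. Hence they also hold for labels in $\{\pm1/\sqrt K\}^K$ whenever a Hadamard matrix of order $K$ exists.

\subsection{Necessity of the Encoding Term}

\begin{theorem}\label{thm:lowD}
If $M<n\le T$, then $\cV\ge\cD/13$.
\end{theorem}

The lower bounds for online PCA in~\cite{nie} use fluctuations on the diagonal of the scatter matrix. Our construction uses label noise to create off-diagonal fluctuations, which accumulate over a whole block of coordinates. For $d=K$, $M=K-1$, $h=\sqrt K$ and large $T$, it gives regret of order $\sqrt T$, while \eqref{eq:pca} is only $\sqrt{T\log(K)/K}$.

\subsection{Necessity of the Regression Term}

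\begin{theorem}\label{thm:lowL}
If $d\ge2$, then $\cV\ge c\min\{T,\cL\}$ for an absolute constant $c>0$.
\end{theorem}

The ingredients here are known: a Bayesian argument as in~\cite{vovk,gaillard}, and adaptively chosen features in orthogonal planes as in~\cite{cqrz,chenyu}. We give a proof because we need uniformity in $d$, $h$ and $T$.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax regret of online LSDR against the jointly optimal encoder and regressor. It is the cost of regression plus a cost of encoding, and the latter vanishes once $M\ge\min\{d,K\}$. Neither convergence of the encoders nor a bound on the residuals is needed.

Two directions remain open. One is to reach the same rate at the computational cost of DPP, and without knowing $h$ and $T$. The other is a guarantee for the cost-sensitive label weights of~\cite{dpp}. Those weights depend on the sampled prediction, so the present analysis does not cover them.

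\appendix
\section{Proof of Lemmas and Theorems}\label{app}

Within a single iteration we drop the subscript $t$ and write $S^+=S_{t+1}$.

\subsection{Proof of Lemma~\ref{lem:decode}}

We use systematic sampling~\cite{madow}. Starting at $0$, place consecutive half-open intervals whose lengths are the eigenvalues of $U$. Draw $\zeta$ uniformly from $[0,1)$, and keep an eigenvector if its interval meets $\zeta+\mathbb Z$. The projector $\Pi$ onto the kept eigenvectors has $\E\Pi=U$. Its rank is at most $M$, with equality if $\tr U=M$.

Choose $P$ whose row space contains the range of $\Pi$. Regard $\mu$ as a function of $x$ and set $r(x)=P\Pi\mu(x)$. This pair is determined before $x_t$ arrives, and it predicts $\Pi\mu$. Hence
\[
\cG_t=2y^\top U\mu-\mu^\top U\mu=2(y-\mu)^\top U\mu+\mu^\top U\mu .
\]
Since $y$ is feasible in the problem defining $\mu$, first-order optimality gives $(y-\mu)^\top(v-U\mu)\le0$. The claim follows.\qed

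\subsection{Proof of Lemma~\ref{lem:ridge}}

The Sherman--Morrison formula gives $A_t^{-1}=A_{t+1}^{-1}+A_{t+1}^{-1}xx^\top A_{t+1}^{-1}/(1-\beta)$. This yields the identity in (a), and also $p=(1-\beta)H_t^\top x=(1-\beta)(y+\xi)$. By Cauchy--Schwarz, $pp^\top\preceq\beta S^-$, so $S\preceq S^-/(1-\beta)$.

For (b), expand $B_{t+1}=B_t+xy^\top$ to get the first identity. Substituting (a) and $p=(1-\beta)(y+\xi)$ gives the second.

For (c), take traces in (b), sum over $t$, and use $\tr S_{T+1}\ge0$. This proves the first bound. The second follows from $\|p\|^2\le2+2(1-\beta)\|\xi\|^2$. For the third, $\beta_t=1-\det A_t/\det A_{t+1}\le\log(\det A_{t+1}/\det A_t)$, and $\det A_{T+1}\le(\lambda+T/d)^d$.

For (d), write $A=A_{T+1}$ and $B=B_{T+1}$. Then
\[
\cG(H)=\lambda\|H\|_F^2+2\langle A^{1/2}H,A^{-1/2}B\rangle-\|A^{1/2}H\|_F^2 .
\]
The singular values of $A^{-1/2}B$ are $\sqrt{s_i}$. By von Neumann's trace inequality, the inner product is at most $\sum_{i\le M}\sigma_i\sqrt{s_i}$.\qed

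\subsection{Proof of Theorem~\ref{thm:jdpp}}

We first prove two lemmas that are also used for Theorem~\ref{thm:shrink}. The first is a form of Klein's inequality~\cite{carlen}.

\begin{lemma}\label{lem:klein}
Let $f$ be convex and differentiable on an interval containing the spectra of the symmetric matrices $X$ and $Y$. Put $D=\tr f(Y)-\tr f(X)-\langle f'(X),Y-X\rangle$. Then $D\ge0$. If $f'$ is $\eta$-Lipschitz, then $D\le\frac\eta2\|Y-X\|_F^2$. If $|f'(b)-f'(a)|\le\kappa\,k(a)k(b)|b-a|$ for a positive function $k$, then $D\le\kappa\|k(X)^{1/2}(Y-X)k(Y)^{1/2}\|_F^2$.
\end{lemma}

\begin{proof}
Let $(a_i,z_i)$ and $(b_j,z_j')$ be orthonormal eigenpairs of $X$ and $Y$. Then
\[
D=\sum_{i,j}(z_i^\top z_j')^2\bigl[f(b_j)-f(a_i)-f'(a_i)(b_j-a_i)\bigr].
\]
The bracket is nonnegative. Under the two hypotheses it is at most $\frac\eta2(b_j-a_i)^2$ and $\kappa k(a_i)k(b_j)(b_j-a_i)^2$, respectively. Finally, $(b_j-a_i)z_i^\top z_j'=z_i^\top(Y-X)z_j'$.
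\end{proof}

\begin{lemma}\label{lem:pot}
The following hold for every floor $u_0$.
\begin{enumerate}
\item[(a)] $\Phi(0)\le0$ and $\Phi(S_{t+1})-\Phi(S_t)\le\tr g(S_{t+1}-\theta_tI)-\tr g(S_t-\theta_tI)$.
\item[(b)] If $M<n$ and $u\in[u_0,1]^n$ has sum $M$, then $\Phi(S)\ge\sum_iu_is_i(S)-\frac{Mm}{2n\eta}$.
\item[(c)] With $v_t$ from \eqref{eq:jdpp} or \eqref{eq:shrunk}, the vectors $H_t^\top x_t$ and $\mu_t$ lie in $E_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate for $M\ge n$. Otherwise, use $\theta=0$ in $\Phi(0)$ and $\theta=\theta_t$ in $\Phi(S_{t+1})$. The last $K-n$ eigenvalues of both matrices vanish, so their contributions to the traces cancel.

For (b), insert $u_i$ in the maximum defining $g(s_i-\theta)$. The terms in $\theta$ cancel, and $\sum_i(u_i-M/n)^2\le M-M^2/n=Mm/n$.

For (c), Lemma~\ref{lem:ridge}(a) shows that $p$ and the range of $S^-$ lie in the range of $S$, and thus in $E$. In particular, $H_t^\top x=p/(1-\beta)\in E$. Also, $E$ is invariant under every function of $S^-$, so $v\in E$. Projecting $\mu$ onto $E$ therefore preserves $2\mu^\top v-\mu^\top U\mu$, and the maximizer of least norm lies in $E$.
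\end{proof}

We now prove the theorem. Fix $t$, and let $f(s)=g(s-\theta_t)$ and $F=\tr f$. The derivative $f'$ is $\eta$-Lipschitz and takes values in $[0,1]$.

\emph{Part 1.} By convexity, removing $\beta yy^\top$ from $S^+$ lowers $F$ by at most $\beta$. Also $\|py^\top+yp^\top\|_F\le2\|p\|$ and $v=f'(S^-)p$. Lemmas~\ref{lem:ridge}(b) and~\ref{lem:klein} thus give
\begin{equation}\label{eq:a1}
F(S^+)\le F(S^-)+2y^\top v+2\eta\|p\|^2+\beta .
\end{equation}
Since $f'(S^-)\succeq0$ and $pp^\top\preceq S-S^-$, convexity gives
\begin{equation}\label{eq:a2}
F(S^-)+\langle f'(S^-),pp^\top+\mu\mu^\top\rangle\le F(S+\mu\mu^\top).
\end{equation}
The inner product here is at least $2\mu^\top v$. The right side is at most $F(S)+\mu^\top U\mu+\eta/2$, because $\mu\in E$ and $\|\mu\|\le1$. Combining this with \eqref{eq:a1} and Lemma~\ref{lem:decode},
\[
F(S^+)-F(S)\le\cG_t+\beta+2\eta\|p\|^2+\eta/2 .
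\]
We sum over $t$, using Lemmas~\ref{lem:pot}(a) and~\ref{lem:ridge}(c):
\begin{equation}\label{eq:a3}
\Phi(S_{T+1})\le\sum_t\cG_t+d\log\Bigl(1+\frac T{\lambda d}\Bigr)+\frac{17}2\eta T .
\end{equation}
Lemma~\ref{lem:ridge}(d), and Lemma~\ref{lem:pot}(b) with $u$ the indicator of $\{1,\dots,M\}$, give
\begin{equation}\label{eq:a4}
\cG(H)\le\lambda\|H\|_F^2+\Phi(S_{T+1})+\frac{Mm}{2n\eta},
\end{equation}
where the last term is absent if $M\ge n$. Adding \eqref{eq:a3} and \eqref{eq:a4} and substituting $\eta$ proves Part 1.

\emph{Part 2.} Let $\hat y=H_t^\top x\in E$. The prediction $P^\top P\hat y$ equals $\Pi\hat y$, because $P^\top P=\Pi$ if $M<n$, and $\Pi=\Pi_E$ otherwise. Hence
\[
\cG_t=2y^\top U\hat y-\hat y^\top U\hat y=\langle f'(S),yy^\top-\xi\xi^\top\rangle .
\]
By Lemma~\ref{lem:ridge}(b), $\|S^+-S\|_F^2\le1+\epsilon(1-\beta)\|\xi\|^2$. Lemma~\ref{lem:klein} then gives
\[
F(S^+)-F(S)\le\cG_t+\epsilon\beta+\frac\eta2\bigl(1+\epsilon(1-\beta)\|\xi\|^2\bigr).
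\]
Summing as before, $\Phi(S_{T+1})\le\sum_t\cG_t+\epsilon d\log(1+\frac T{\lambda d})+\frac12(1+\epsilon)\eta T$. Now add \eqref{eq:a4} and substitute $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:split}}

The set $\mathcal K$ is convex and contains zero. It is closed because $V'$ ranges over a compact set. Let $\omega_t\in\mathcal K$ be the tuple of iteration $t$. Testing the block constraint in \eqref{eq:K} on $(x,-\mu)$ gives $\mu^\top V'\mu-2\mu^\top J'^\top x\ge-x^\top\Sigma x$. Lemma~\ref{lem:decode} therefore implies $\cG_t\ge\phi_t(\omega_t)$.

Given $H\in\cH$, split its singular value decomposition as $H=J_*+J_*'$, where $J_*$ contains the singular values above one. Let $V_*$ and $V_*'$ project onto the row spaces of $J_*$ and $J_*'$, which are orthogonal, and let $\Sigma_*=J_*'J_*'^\top$. The block matrix in \eqref{eq:K} is then $\binom{J_*'}{V_*'}\binom{J_*'}{V_*'}^\top$, so $\omega_*=(J_*,V_*,J_*',\Sigma_*)\in\mathcal K$. Since $\|V_*\|_F\le\|J_*\|_F$ and $\|\Sigma_*\|_F\le\|J_*'\|_F$, the Euclidean norm of this tuple satisfies $\|\omega_*\|^2\le2h^2$. Moreover,
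\[
\phi_t(\omega_*)=2y^\top H^\top x-\|H^\top x\|^2+\|V_*\mu-J_*^\top x\|^2 ,
\]
so $\cR(H)\le\sum_t(\phi_t(\omega_*)-\phi_t(\omega_t))$.

The gradient of $\phi_t$ has squared norm at most $16+1+4+1=22$. For step size $\gamma$, nonexpansiveness of the projection gives
\[
2\gamma\bigl(\phi_t(\omega_*)-\phi_t(\omega_t)\bigr)\le\|\omega_t-\omega_*\|^2-\|\omega_{t+1}-\omega_*\|^2+22\gamma^2 .
\]
With $\gamma=h/\sqrt{11T}$ we obtain $\cR(H)\le h^2/\gamma+11\gamma T=\sqrt{44}\,h\sqrt T$.\qed

\subsection{Proof of Theorem~\ref{thm:shrink}}

Since $\Lambda\ge d>M>m\ge1$, the parameters satisfy
\[
\tau\ge1,\qquad M\tau\ge10^7\Lambda\ge10^7m,\qquad\delta\le\tfrac18,\qquad\eta\tau\ge1 .
\]
In particular $u_0\le1/4<M/n$. Put $j=\lceil M/2\rceil$, $\kappa=10\eta=\delta/17$, and $\psi(s)=\tau\log(1+s/\tau)$, so that $\psi'=k$. We write $\|z\|_X^2=z^\top Xz$. An \emph{epoch} is a maximal run of iterations without an intervening restart, and all ridge quantities refer to the current epoch. Every iteration begins with $s_j(S)\le\tau$.

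\emph{Step 1: curvature.} Fix an iteration. Let $f(s)=g(s-\theta)-\delta\psi(s)$ on $[0,\infty)$, and let $F=\tr f$. Then $f$ is convex, $\delta k\le f'\le1$, and $v=f'(S^-)p$.

We must have $g'(s_j(S)-\theta)>u_0$, since otherwise $\tr U\le j-1+nu_0<M$. It follows that $\theta<\tau+M/(n\eta)$. Now $g'(s-\theta)=1$ for $s\ge\theta+m/(n\eta)$, and this threshold is below $\tau+1/\eta\le2\tau$. On $[0,2\tau]$ we have $k\ge1/3$. Also $\psi''=-k^2/\tau$. Hence $f''\le(9\eta+\delta/\tau)k^2\le\kappa k^2$ almost everywhere. Since $\int_a^bk^2=k(a)k(b)(b-a)$, the last bound of Lemma~\ref{lem:klein} applies to $f$.

\emph{Step 2: two comparisons.} With $q=p+\beta y$, we claim that
\begin{equation}\label{eq:b1}
k(S^-)\preceq k(S)+\beta I,\qquad\|q\|_{k(S^+)}\le\|p\|_{k(S^-)}+\beta .
\end{equation}
Inversion reverses the semidefinite order, so Lemma~\ref{lem:ridge}(a) gives $k(S^-)\preceq k((1-\beta)S)$. The first claim follows from the scalar bound $k((1-\beta)s)-k(s)\le\beta$.

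For the second, let $N=A_{t+1}^{-1/2}B_t$, $a=A_{t+1}^{-1/2}x$ and $N_+=N+ay^\top$. Then $S^-=N^\top N$, $p=N^\top a$, $S^+=N_+^\top N_+$, $q=N_+^\top a$ and $\|a\|^2=\beta$. A singular value decomposition of $N$ shows that
\[
\|p\|_{k(S^-)}^2=\min_b\bigl\{\|N^\top b\|^2+\tau\|a-b\|^2\bigr\},
\]
with minimizer $b=k(NN^\top)a$. The same formula with $N_+$ gives $\|q\|_{k(S^+)}^2$, and we insert this $b$ there. We have $N_+^\top b=N^\top b+(a^\top b)y$ and $0\le a^\top b\le\beta$. The triangle inequality proves the claim.

\emph{Step 3: one iteration.} We have $S^+-S^-=py^\top+yq^\top$ and $k\le1$. By \eqref{eq:b1},
\[
\|k(S^-)^{1/2}(S^+-S^-)k(S^+)^{1/2}\|_F\le2\|p\|_{k(S^-)}+\beta .
\]
Lemma~\ref{lem:klein} gives
\begin{equation}\label{eq:b2}
F(S^+)\le F(S^-)+2y^\top v+8\kappa\|p\|_{k(S^-)}^2+(1+2\kappa)\beta .
\end{equation}
Next, $2\mu^\top v=\langle f'(S^-),pp^\top+\mu\mu^\top\rangle-\|p-\mu\|_{f'(S^-)}^2$. Using $f'\ge16\kappa k$ and \eqref{eq:b1}, we also have
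\[
8\kappa\|p\|_{k(S^-)}^2\le16\kappa\|p-\mu\|_{k(S^-)}^2+16\kappa\|\mu\|_{k(S^-)}^2
\le\|p-\mu\|_{f'(S^-)}^2+16\kappa\bigl(\|\mu\|_{k(S)}^2+\beta\bigr).
\]
Inequality \eqref{eq:a2} holds for the present $f$, by the same argument. Together with Lemma~\ref{lem:klein}, these facts give
\begin{align*}
F(S^-)+2\mu^\top v+8\kappa\|p\|_{k(S^-)}^2
&\le F(S+\mu\mu^\top)+16\kappa\bigl(\|\mu\|_{k(S)}^2+\beta\bigr)\\
&\le F(S)+\mu^\top f'(S)\mu+17\kappa\|\mu\|_{k(S)}^2+16\kappa\beta\\
&=F(S)+\mu^\top U\mu+16\kappa\beta .
\end{align*}
The equality uses $17\kappa=\delta$ and $\mu\in E$. With \eqref{eq:b2}, Lemma~\ref{lem:decode} and $18\kappa\le1$, we conclude that
\begin{equation}\label{eq:b3}
F(S^+)-F(S)\le\cG_t+2\beta .
\end{equation}

\emph{Step 4: one epoch.} Now let $A$ and $S$ be the matrices after the last update of an epoch. Fix $H\in\cH$, define $s_i$ and $\sigma_i$ as in Lemma~\ref{lem:ridge}(d) for this epoch, and put $Z=(\sum_{i\le M}(\sqrt{s_i}-\sigma_i)^2)^{1/2}$. By \eqref{eq:b3} and Lemma~\ref{lem:pot}(a), the learner gains at least $\Phi(S)-\delta\tr\psi(S)-2\sum_t\beta_t$ in the epoch. By Lemma~\ref{lem:ridge}(c) and (d), the regret of the epoch is therefore at most
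\begin{equation}\label{eq:b4}
\Lambda+\sum_{i\le M}s_i-\Phi(S)+\delta\tr\psi(S)-Z^2 .
\end{equation}

By Lemma~\ref{lem:ridge}(b), an update raises each eigenvalue by at most one, so $s_j\le2\tau$. Apply Lemma~\ref{lem:pot}(b) with $u_i=1$ for $i<j$, with $u_i=1-2\delta m/(M-j+1)$ for $j\le i\le M$, and with $u_i=2\delta$ for $i>M$. This vector is feasible, as its middle entries are at least $1-4\delta\ge2\delta$. We get
\[
\sum_{i\le M}s_i-\Phi(S)\le2\delta ms_j+\frac m{2\eta}\le4\delta M\tau+\frac{85m}\delta .
\]
Further, $\sum_i\sigma_i\le\|A^{1/2}\|_F\|H\|_F\le\sqrt{h^2T+d^2}\le h\sqrt{2T}\le M\sqrt\tau/4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:b5}
\sum_{i\le M}\sqrt{s_i}\le M\sqrt\tau/4+\sqrt M\,Z .
\end{equation}
Since $\psi(s)\le\sqrt{\tau s}$ and $S$ has rank at most $n<2M$,
\[
\delta\tr\psi(S)\le2\delta\sqrt\tau\sum_{i\le M}\sqrt{s_i}\le\frac{\delta M\tau}2+2\delta\sqrt{M\tau}\,Z\le\delta M\tau+\frac{Z^2}2 .
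\]
Thus \eqref{eq:b4} is at most
\begin{equation}\label{eq:b6}
\Lambda+\frac{85m}\delta+5\delta M\tau-\frac{Z^2}2\le\Lambda+42\sqrt{mM\tau}-\frac{Z^2}2 .
\end{equation}

\emph{Step 5: all epochs.} If the epoch ends with a restart, then $s_j>\tau$. The left side of \eqref{eq:b5} is then at least $M\sqrt\tau/2$, so $Z^2/2\ge M\tau/32$. On the other hand,
\[
\Lambda+42\sqrt{mM\tau}\le(10^{-7}+42\cdot10^{-7/2})M\tau<M\tau/32 .
\]
Hence such an epoch has nonpositive regret. At most one epoch does not end with a restart, so \eqref{eq:b6} gives
\[
\cR(H)\le\Lambda+42\sqrt{mM\tau}\le\Lambda+42\bigl(8h\sqrt{Tm/n}+10^{7/2}\Lambda\bigr),
\]
where we used $n/2<M\le\Lambda$. Finally, $\Lambda\le6\cL$ because $h\sqrt T\ge d$.\qed

\subsection{Proof of Theorem~\ref{thm:lowD}}

It suffices to bound the expected regret on a random stream drawn independently of the learner, against a reference chosen in hindsight.

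Let $\nu=\min\{M,m\}$, $N=M+\nu\le n$, $b=\lfloor M/\nu\rfloor$ and $\alpha=\frac12\min\{1,h/\sqrt M\}$. We use only the first $N$ feature and label coordinates. Fix disjoint blocks $\mathcal B_1,\dots,\mathcal B_\nu\subseteq\{\nu+1,\dots,N\}$ of size $b$, with union $\mathcal B$. Set $\pi(i)=l$ for $i\in\mathcal B_l$, and $\pi(i)=i$ for $i\notin\mathcal B$.

Independently for each $t$, draw $i_t$ uniformly from $\{1,\dots,N\}$ and set $x_t=e_{i_t}$. With probability $\alpha$, let $y_t=e_{i_t}$. Otherwise let $y_t=\pm e_{\pi(i_t)}$ with a fair sign. Then $\E[y_t\mid i_t]=\alpha e_{i_t}$.

Given the past and the pair $(r_t,P_t)$, the expected gain of the learner is
\[
\frac1N\sum_{i\le N}\bigl(2\alpha\,r_t(e_i)^\top P_te_i-\|r_t(e_i)\|^2\bigr)\le\frac{\alpha^2}N\sum_{i\le N}\|P_te_i\|^2\le\frac{\alpha^2M}N .
\]

For $i\in\mathcal B$, let $Z_i=\sum_{t:\,i_t=i}y_t[\pi(i)]$. With $\sign(0)=1$, define
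\[
w_l=\frac1{\sqrt2}\Bigl(e_l-\frac1{\sqrt b}\sum_{i\in\mathcal B_l}\sign(Z_i)e_i\Bigr),\qquad Q=I_N-\sum_{l\le\nu}w_lw_l^\top .
\]
The $w_l$ are orthonormal, so $Q$ is a projector of rank $M$ and $H=\alpha Q\in\cH$. The diagonal of $Q$ is deterministic, and $Q[i,\pi(i)]=\sign(Z_i)/(2\sqrt b)$ for $i\in\mathcal B$. Therefore
\[
\cG(H)=\sum_tQ[i_t,i_t]\bigl(2\alpha y_t[i_t]-\alpha^2\bigr)+\frac\alpha{\sqrt b}\sum_{i\in\mathcal B}|Z_i| .
\]
The first sum has expectation $T\alpha^2M/N$, which is at least the learner's expected total gain.

Each $Z_i$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance is $\chi=T(1-\alpha)/N\ge T/(2N)\ge1/2$, and $\E Z_i^4\le\chi+3\chi^2\le5\chi^2$. By H\"older's inequality,
\[
\E|Z_i|\ge\frac{(\E Z_i^2)^{3/2}}{(\E Z_i^4)^{1/2}}\ge\sqrt{\frac T{10N}} .
\]
Since $\nu b\ge M/2\ge N/4$ and $\nu\ge Mm/n$, the expected regret is at least
\[
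\alpha\nu\sqrt{\frac{bT}{10N}}\ge\alpha\sqrt{\frac{\nu T}{40}}\ge\frac\cD{2\sqrt{40}}\ge\frac\cD{13}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lowL}}

We use labels $\pm e_1$ and references $we_1^\top$. The other coordinates of a prediction only add error, so the problem reduces to scalar regression with labels $\pm1$.

We first consider features in $\R^2$, a horizon $L\ge1$, and references with $\|w\|\le\rho$. We claim that some random stream forces expected regret at least
\begin{equation}\label{eq:plane}
c'\min\{L,\log(1+\rho\sqrt L)\}
\end{equation}
on every learner, for an absolute $c'>0$. We use three constructions. In (i) and (iii) the labels are independent fair signs, so the expected gain of the learner is at most zero.

(i) Let $x_t=e_1$ and $w=\gamma\sign(\sum_ty_t)e_1$, with $\gamma=\min\{\rho,1/(2\sqrt L)\}$. H\"older's inequality, used as above, gives $\E|\sum_ty_t|\ge\sqrt{L/3}$. The regret is at least $2\gamma\sqrt{L/3}-\gamma^2L\ge\frac14\min\{\rho\sqrt L,1\}$.

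(ii) Let $a=\min\{\rho,1\}$. Draw $\vartheta$ with density $\frac2a\cos^2(\pi\vartheta/a)$ on $[-a/2,a/2]$. Let $x_t=e_1$ and $w=\vartheta e_1$, and let the labels be conditionally independent with mean $\vartheta$. The expected regret in iteration $t$ is the mean squared error of the prediction as an estimate of $\vartheta$. By the van Trees inequality~\cite{gill}, this error is at least the reciprocal of the Fisher information of the prior plus the expected Fisher information of the sample. The former is $4\pi^2/a^2$ and the latter is at most $\frac43(t-1)$. The regret is thus at least
\[
\sum_{t=1}^L\frac1{40(t-1+a^{-2})}\ge\frac1{40}\log(1+a^2L).
\]

(iii) Suppose $\rho\ge1$, and let $L'=\min\{L,1+\lfloor\log_2\rho\rfloor\}$. Use the notation of Lemma~\ref{lem:ridge}, with scalar labels and $\lambda=2^{-L'}$. For $t\le L'$, choose $x_t\in\R^2$ with $x_t^\top A_t^{-1}B_t=0$ and $x_t^\top A_t^{-1}x_t=1$. For $t>L'$, let $x_t=0$. For $t\le L'$ we have $x_tx_t^\top\preceq A_t\preceq2^{t-1}\lambda I$, so $\|x_t\|\le1$. Also $p_t=0$ and $\beta_t=1/2$, whence $S_{L'+1}=L'/2$. The reference $w=H_{L'+1}$ gains $S_{L'+1}+\lambda\|w\|^2$. It is admissible, since $\|w\|^2\le S_{L'+1}/\lambda=L'2^{L'-1}\le4^{L'-1}\le\rho^2$. The regret is at least $L'/2\ge\frac12\min\{L,\log\rho\}$.

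If $\rho\sqrt L\le1$, then (i) proves \eqref{eq:plane}. Otherwise $a^2L\ge1$, so
\[
\log(1+\rho\sqrt L)\le\log(1+a^2L)+\log\max\{\rho,1\},
\]
and (ii) or (iii) proves it.

Now let $G=\min\{\lfloor d/2\rfloor,T\}$. Run independent copies of the planar stream one after another in $G$ orthogonal planes, with $L=\lfloor T/G\rfloor\ge T/(2G)$ and $\rho=h/\sqrt G$. Fill the remaining iterations with zero features and fair signs. The concatenated reference has norm at most $h$, and the expected regrets add. Hence
\[
\cV\ge c'\min\Bigl\{\frac T2,\ G\log\Bigl(1+\frac{h\sqrt{T/2}}G\Bigr)\Bigr\}.
\]
If $G=\lfloor d/2\rfloor$, the second entry is at least $\cL/3$. If $G=T$, it is at least $(\log2)\min\{T,h\sqrt{T/2}\}$, which suffices because $\cL\le h\sqrt T$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.} The zero regressor has regret at most $T$, so it remains to show that $\cV=O(\cL+\cD)$. If $h\sqrt T\le d$, then $\cL\ge(\log2)h\sqrt T$ and Theorem~\ref{thm:split} suffices. Suppose that $h\sqrt T>d$.
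\begin{itemize}
\item If $m=0$ or $h\ge\sqrt M$, Part 1 of Theorem~\ref{thm:jdpp} with $\lambda=d/h^2$ gives
\[
\cV\le\sqrt{17}\,\cD+d+d\log(1+h^2T/d^2)\le\sqrt{17}\,\cD+4\cL .
\]
\item If $h<\sqrt M$ and $M\le n/2$, then $\cD\ge h\sqrt{T/2}$ and Theorem~\ref{thm:split} suffices.
\item If $h<\sqrt M$ and $n/2<M<n$, then $\cD=h\sqrt{Tm/n}$ and Theorem~\ref{thm:shrink} suffices.
\end{itemize}

\emph{Lower bound.} If $m=0$, the claim is Theorem~\ref{thm:lowL}. If $m>0$ and $T\ge n$, take the larger of the bounds in Theorems~\ref{thm:lowD} and~\ref{thm:lowL}. If $T<n$, then
\[
\cL\ge(\log2)\min\{d,h\sqrt T\}\ge(\log2)\min\{T,\cD\},
\]
so Theorem~\ref{thm:lowL} alone is enough.\qed

\end{document}
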